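# Order-Optimal Bayesian Lower Bounds for Observation Selection in Log-Concave Models Using a Reverse Cramér–Rao Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing which variables to observe calls for the Bayesian optimal risk of each candidate subset, which is rarely computable. A common substitute is the trace of an inverse submatrix, which is exact for Gaussian models. We determine, up to universal constants, how much this substitute can lose when the posterior is log-concave, the subset is chosen non-adaptively, and the matrix is the inverse covariance. For every subset of size $k$, the criterion exceeds the optimal risk by a factor of at most $3(k+2)$, and the factor $k+1$ is attained. Minimizing the criterion with $j$ extra observations gives $O(1+k/(j+1))$ times the best risk achievable with $k$ observations. No rule that sees only the mean and covariance improves this order. The proofs rest on a reverse Cramér–Rao inequality, which bounds the information carried by the boundary of a truncated Gaussian or exponential density by its inverse covariance.

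## 1 INTRODUCTION

Let $\theta=[\theta_1,\dots,\theta_n]$ have posterior density $p(\theta\mid X)$. We may reveal the coordinates in a set $C$ of size at most $k$, and must predict those in $\neg C=[n]\setminus C$. The smallest achievable mean squared error is

$$R_*(C)=\mathbb E\sum_{i\in\neg C}\operatorname{var}(\theta_i\mid\theta_C),$$

where we suppress the fixed data $X$. The goal is to approach $\mathrm{OPT}_k=\min_{|C|\le k}R_*(C)$.

Since $R_*$ is hard to evaluate, Wang et al. (2016) proposed minimizing a criterion of the form $\operatorname{tr}(Q[\neg C]^{-1})$, where $Q[\neg C]$ is a principal submatrix of one precomputed matrix. With $Q$ the Bayesian Fisher information, this criterion is a lower bound on $R_*(C)$. A lower bound alone does not certify the selected set, and this one tends to zero as the posterior develops a sharp boundary.

Taking $Q$ to be the inverse covariance gives an upper bound instead, namely the risk of the best linear predictor. Boundaries matter here too. Suppose $Z\sim\mathcal N(0,1)$ and we observe $Y_i=Z+E_i$ for $i\le k$, with independent standard exponential errors. The best linear predictor has risk $1/(k+1)$, whereas $\min_iY_i-1/k$ has risk $1/k^2$. We show that no log-concave model, however its variables depend on each other, has a gap of larger order.

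**Contribution** Assume that the posterior density is log-concave, let $Q$ be its inverse covariance, and fix $C$ with $|C|=k$. Theorem 5 gives

$$\frac{\operatorname{tr}(Q[\neg C]^{-1})}{3(k+2)}\ \le\ R_*(C)\ \le\ \operatorname{tr}(Q[\neg C]^{-1}).\tag{1}$$

No smoothness, sparsity or sign condition is needed. Theorem 7 shows that only a few directions can be near the worst case. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $Q[\neg C]^{-1}$, then for a universal $c>0$,

$$R_*(C)\ \ge\ c\sum_{j}\frac{j}{j+k}\,\lambda_j .\tag{2}$$

It follows that the minimizer of the criterion over sets of size $k+j$ has risk $O(1+k/(j+1))\,\mathrm{OPT}_k$. This order is optimal among rules based on the mean and covariance. A polynomial-time algorithm achieves the square of this factor.

**Related Work** Krause & Guestrin (2009) proved that exact selection is hard even on discrete trees. Approximation guarantees for Gaussian models were given by Mahalanabis & Štefankovič (2012), and also follow from column subset selection (Guruswami & Sinop, 2012).

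For log-concave models, the earlier tools we know give weaker forms of (1) and (2). The inradius bound of Kannan et al. (1995) leads to a factor of order $k^2$ in (1). The slicing theorem (Klartag & Lehec, 2025) and the entropy chain rule give (2) with weights $\exp(-O(1+k/j))$. This already settles $j\ge k$, so the new range is $j\ll k$, which includes selection with the original budget. Our Theorem 3 reverses the Cramér–Rao inequality for bodies of Lutwak et al. (2002).

We use moment measures (Klartag, 2014; Fathi, 2019), stochastic localization (Eldan, 2013), and the variance bound of Chen & Klartag (2026) and Letwin (2026). Lemmas 1 and 2 are not claimed as new. We recall them, including the sum-of-squares computation, from the proof of the logarithmic Brunn–Minkowski conjecture by OpenAI (2026), where they serve symmetric measures. That attribution is from memory, so we prove both in full, without symmetry.

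**Outline** Section 2 gives background. Section 3 proves the reverse Cramér–Rao inequality, Section 4 derives (1), and Section 5 extends it to (2). Section 6 treats selection and tightness, and Section 7 concludes.

## 2 BACKGROUND

Throughout, $c$ and $K$ denote positive universal constants that may change between lines. The matrix norm $\|\cdot\|_F$ is the Frobenius norm. A random vector is *isotropic* if it has mean zero and covariance $I$.

### 2.1 OBSERVATION SELECTION

Let $Q=\operatorname{cov}(\theta)^{-1}$ and define

$$S_C=Q[\neg C]^{-1},\qquad M_C=\mathbb E\operatorname{cov}(\theta_{\neg C}\mid\theta_C).$$

Then $S_C$ is the error covariance of the best affine predictor, $M_C\preceq S_C$, and $R_*(C)=\operatorname{tr}M_C$. We write

$$\mu_1(C)\le\mu_2(C)\le\cdots\le1$$

for the eigenvalues of $S_C^{-1/2}M_CS_C^{-1/2}$. They all equal one for Gaussian posteriors. We also write $\operatorname{mmse}(Z\mid Y)=\mathbb E|Z-\mathbb E[Z\mid Y]|^2$.

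### 2.2 LOG-CONCAVE DENSITIES

We use the following known facts.

**(F1)** Marginals of log-concave functions are log-concave. A density equal to $e^{-|x|^2/2}$ times a log-concave function has covariance $\preceq I$ (Brascamp & Lieb, 1976).

**(F2)** There is a universal $L\ge1$ such that every isotropic log-concave density on $\mathbb R^d$ is bounded by $L^d$ (Klartag & Lehec, 2025).

**(F3)** If $x$ is isotropic and log-concave, then $\operatorname{var}(x^\top Ax)\le8\|A\|_F^2$ for every matrix $A$ (Letwin, 2026, Theorem 1.2).

**(F4)** If $G$ is integrable and log-concave on $[0,\infty)$, then $s\mapsto\Gamma(s)^{-1}\int_0^\infty t^{s-1}G(t)\,dt$ is log-concave for $s>0$ (Borell, 1973).

**(F5)** Any density on $\mathbb R^d$ with covariance $A$ has entropy at most $\frac d2\log(2\pi e\operatorname{tr}A/d)$.

### 2.3 MOMENT COORDINATES

Let $e^{-V}$ be a centered probability density on $\mathbb R^d$, with $V$ smooth and $\nabla^2V\succeq\epsilon I$ for some $\epsilon>0$. There is a smooth convex $\psi$ such that $\nabla\psi$ is a diffeomorphism of $\mathbb R^d$ carrying $e^{-\psi(z)}dz$ to $e^{-V(x)}dx$, and $0\prec\nabla^2\psi\preceq\epsilon^{-1}I$. See Cordero-Erausquin & Klartag (2015) for existence, Klartag (2014) and Fathi (2019) for the bound, and Cordero-Erausquin & Figalli (2019) for regularity.

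Regard $\tau=\nabla^2\psi$ and the symmetric tensor $\Psi=\nabla^3\psi$ as functions of $x=\nabla\psi(z)$. We sum over repeated indices. Let $\partial_i$ and $D_i=\tau_{ij}\partial_j$ be differentiation in $x_i$ and $z_i$. Their adjoints in $L^2(e^{-V})$ are $\partial_i^*=\partial_iV-\partial_i$ and $D_i^*=x_i-D_i$, so

$$[\partial_i,\partial_j^*]=\partial_i\partial_jV,\qquad[D_i,D_j^*]=\tau_{ij}.$$

The operator

$$\mathcal A=\partial_i^*D_i=D_i^*\partial_i=x_i\partial_i-\tau_{ij}\partial_i\partial_j$$

is elliptic and symmetric, with Dirichlet form $\mathbb E|\nabla f|_\tau^2$, where $|v|_\tau^2=v^\top\tau v$. Differentiating $\log\det\nabla^2\psi=V(\nabla\psi)-\psi$ twice gives the pointwise identity (Chen & Klartag, 2026, Lemma 3.1)

$$\tau(\nabla^2V)\tau=\tau-\mathcal A\tau-N,\qquad N_{ij}=\operatorname{tr}\big(\tau^{-1}(D_i\tau)\tau^{-1}(D_j\tau)\big).\tag{3}$$

## 3 A REVERSE CRAMÉR–RAO INEQUALITY

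We first give two lemmas in the setting of Section 2.3. For $u\in C_c^\infty(\mathbb R^d)$, put

$$U=\nabla^2u,\quad \Omega=\tau U\tau,\quad f=(\mathcal A-1)u,\quad w=\tau\nabla f,\quad g=\mathcal Af .$$

**Lemma 1.** *(i). For every smooth $F$,*

$$\mathbb E[Fg]=\mathbb E\langle\nabla F,w\rangle=\mathbb E\operatorname{tr}(\nabla^2F\,\Omega).\tag{4}$$

*(ii). We have*

$$\mathbb Eg^2\ \ge\ \mathbb E[w^\top\nabla^2V\,w]+\mathbb E\operatorname{tr}(\nabla^2V\,\Omega\tau^{-1}\Omega).\tag{5}$$

*Proof.* (i). Let $T=\nabla^3u$. Differentiating $f=x_l\partial_lu-u-\tau_{ab}U_{ab}$ gives

$$w_i=x_l(\tau U)_{il}-\Psi_{iab}U_{ab}-\tau_{ik}\tau_{ab}T_{kab}=D_l^*(\tau U)_{il}.$$

Since $g=\partial_i^*w_i$, two integrations by parts give (4).

(ii). Let $H=(D_iD_jf)$. The first commutator gives

$$\mathbb Eg^2-\mathbb E[w^\top\nabla^2V\,w]=\mathbb E[\partial_iw_j\,\partial_jw_i]=\mathbb E\|\tau^{-1/2}H\tau^{-1/2}\|_F^2.$$

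Put $a=\operatorname{tr}(\tau U\tau U)=\|\tau^{1/2}U\tau^{1/2}\|_F^2$. The right side above is at least $2\mathbb E\operatorname{tr}(HU)-\mathbb Ea$. Since $H_{ij}=D_jD_l^*(\tau U)_{il}$, the second commutator gives

$$\mathbb E\operatorname{tr}(HU)=\mathbb Ea+\mathbb E\big[D_lU_{ij}\,D_j(\tau U)_{il}\big].$$

Pairing (3) with $U\tau U$ and integrating by parts gives

$$\mathbb E\operatorname{tr}(\nabla^2V\,\Omega\tau^{-1}\Omega)=\mathbb E\big[a-\Psi_{ijl}\,\partial_l(U\tau U)_{ij}-\operatorname{tr}(NU\tau U)\big].$$

Hence the left side of (5) minus the right side is at least $\mathbb E\Delta$, where

$$\Delta=2D_lU_{ij}\,D_j(\tau U)_{il}+\Psi_{ijl}\,\partial_l(U\tau U)_{ij}+\operatorname{tr}(NU\tau U).$$

This scalar is invariant under a linear change of $x$ together with the dual change of $z$. At a given point we may therefore assume $\tau=I$ and $U=\operatorname{diag}(s_i)$. Then

$$\Delta=\sum_{i,j,l}\big[2T_{ijl}^2+4s_i\Psi_{ijl}T_{ijl}+(s_i^2+s_is_j)\Psi_{ijl}^2\big].$$

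Symmetrizing in $i,j,l$, with $\bar s=(s_i+s_j+s_l)/3$, we obtain

$$\Delta=\sum_{i,j,l}\Big[2(T_{ijl}+\bar s\,\Psi_{ijl})^2+\frac{(s_i-s_j)^2+(s_j-s_l)^2+(s_l-s_i)^2}{18}\Psi_{ijl}^2\Big]\ge0.\qquad\square$$

**Lemma 2.** *The functions $g=\mathcal A(\mathcal A-1)u$, $u\in C_c^\infty$, are dense in the orthogonal complement of the affine functions in $L^2(e^{-V})$.*

*Proof.* They lie in that complement by (4). Suppose $F\in L^2$ is orthogonal to all of them. We show that $F$ is affine. By elliptic regularity $F$ is smooth, and $h=(\mathcal A-1)F$ satisfies $\mathcal Ah=0$.

Let $\chi(x)=\chi_0(x/R)$, where $\chi_0\in C_c^\infty$ takes values in $[0,1]$ and equals one on the unit ball. Since $\tau$ is bounded, $|\nabla\chi|_\tau=O(1/R)$ and $|\mathcal A\chi|=O(1)$ as $R\to\infty$. If $\mathcal A\phi=\lambda\phi$ and $\eta\in C_c^\infty$, testing against $\eta^2\phi$ gives

$$\mathbb E\,\eta^2|\nabla\phi|_\tau^2\le2\lambda\,\mathbb E\,\eta^2\phi^2+4\,\mathbb E\,\phi^2|\nabla\eta|_\tau^2.\tag{6}$$

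By (6) with $\phi=h$ and $\eta=\chi^3$, the function

$$(\mathcal A-1)(\chi^4h)=h(\mathcal A\chi^4-\chi^4)-8\chi^3\langle\tau\nabla\chi,\nabla h\rangle$$

has $L^2$ norm $O(\|\chi^2h\|_2)$. Its inner product with $F$ is $\|\chi^2h\|_2^2$. Thus $\|\chi^2h\|_2=O(1)$ and $h\in L^2$. Now (6) with $\eta=\chi$ and $R\to\infty$ shows that $h$ is constant.

The function $\phi=F+h$ satisfies $\mathcal A\phi=\phi$, and $\mathbb E|\nabla\phi|_\tau^2<\infty$ by (6). For $u=\chi\phi$, both $u$ and $\mathcal Au$ therefore converge to $\phi$ in $L^2$. By (4),

$$\mathbb E\operatorname{tr}(U\tau U\tau)=\|\mathcal Au\|_2^2-\mathbb E[u\,\mathcal Au]\to0 .$$

So $\nabla^2\phi=0$. □

The classical Cramér–Rao inequality says that the Fisher information dominates the inverse covariance. A hard boundary makes the Fisher information infinite. We now show that, once each facet is normalized by its distance from the mean, the opposite inequality holds.

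**Theorem 3.** *Let $P\subset\mathbb R^d$ be a bounded convex polytope with nonempty interior, and let $q$ be a convex polynomial of degree at most two. Let the density $p\propto e^{-q}$ on $P$ have mean $\bar x$ and covariance $\Sigma$. On $\partial P$, let $\nu$ be the outer unit normal and $h=\langle\nu,x-\bar x\rangle$. Then*

$$\mathcal J:=\int_{\partial P}\frac{\nu\nu^\top}{h}\,p\ \preceq\ \Sigma^{-1}.\tag{7}$$

*Consequently, for every $v\in\mathbb R^d$,*

$$\int_{\partial P}|\langle\nu,v\rangle|\,p\ \le\ \sqrt{d\;v^\top\Sigma^{-1}v}.\tag{8}$$

*Proof.* Assume $\bar x=0$ and fix $v\neq0$. Write $P=\{x:\langle a_i,x\rangle\le1\ \forall i\}$, with one vector $a_i=\nu_i/h_i$ for each facet $P_i$. For $0<\delta\le1$, define a probability density $e^{-V}$ by

$$V=q+\delta|x|^2+\sum_i\phi_i+\text{const},\qquad\phi_i=\exp\big((\langle a_i,x\rangle-1)/\delta\big).$$

Let $x_\delta$ and $\Sigma_\delta$ be its mean and covariance. After translation by $x_\delta$, Lemmas 1 and 2 apply.

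Consider the score $F=\partial_vV$ and the Fisher information $J=\mathbb EF^2=\mathbb E[v^\top\nabla^2V\,v]$. We bound $\mathbb E[Fg]$ using each identity in (4). The first gives

$$(\mathbb E[Fg])^2\le J\;\mathbb E[w^\top\nabla^2V\,w].$$

For the second, note that $\nabla^2F=\sum_i\beta_i\nabla^2\phi_i$ with $\beta_i=\langle a_i,v\rangle/\delta$. Each $\nabla^2\phi_i$ is a positive multiple of $a_ia_i^\top$, and their sum is at most $\nabla^2V$. Also $(a^\top\Omega a)^2\le(a^\top\tau a)(a^\top\Omega\tau^{-1}\Omega a)$ for every vector $a$. Cauchy–Schwarz gives

$$(\mathbb E[Fg])^2\le J'\;\mathbb E\operatorname{tr}(\nabla^2V\,\Omega\tau^{-1}\Omega),$$

where

$$J'=\sum_i\beta_i^2\,\mathbb E\operatorname{tr}(\tau\nabla^2\phi_i)=\sum_i\beta_i^2\,\mathbb E\langle x-x_\delta,\nabla\phi_i\rangle .$$

The last equality is $\mathbb E\mathcal A\phi_i=0$, which holds because $\tau$ is bounded and $e^{-V}$ has sub-Gaussian tails.

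By (5), $(\mathbb E[Fg])^2(1/J+1/J')\le\mathbb Eg^2$. Since $\mathbb EF=0$ and $\mathbb E[Fx]=v$, the squared distance from $F$ to the affine functions is $J-v^\top\Sigma_\delta^{-1}v$. By Lemma 2 this is at most $JJ'/(J+J')$. Thus

$$v^\top\Sigma_\delta^{-1}v\ \ge\ \frac{J^2}{J+J'}.\tag{9}$$

Now let $\delta\to0$. The function $\exp(-q-\frac12\sum_l\phi_l)$ is bounded by a multiple of $e^{-|x|}$, uniformly in $\delta$. Dominated convergence gives $x_\delta\to0$ and $\Sigma_\delta\to\Sigma$. For an affine function $\ell$, substitute $\langle a_i,x\rangle=1+\delta s$ and use $\int e^{s-e^s}ds=1$ to obtain

$$\delta^{-1}\mathbb E[\ell\phi_i]\to h_i\int_{P_i}\ell\,p .$$

The remaining factor $e^{s-e^s/2}$ supplies domination in $s$. Hence $\delta J$ and $\delta^2J'$ both converge to $v^\top\mathcal Jv>0$, and (9) becomes (7).

Finally, the divergence theorem gives $\int_{\partial P}hp=d-\int_P\langle x,\nabla q\rangle p\le d$, since $q$ is convex and $p$ is centered. Cauchy–Schwarz and (7) give (8). □

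**Remark** For uniform densities, Lutwak et al. (2002) proved $\mathcal J\succeq\Sigma^{-1}/(d+2)$. The constant in (7) is optimal, as a long truncated exponential shows. By polytope approximation, (8) also implies that every hyperplane projection of a convex body with covariance $I$ has volume at most $\sqrt d/2$ times that of the body. The cube attains $\sqrt{d/12}$.

## 4 BAYESIAN LOWER BOUND FOR LABEL SELECTION

We first reduce general posteriors to the densities of Theorem 3. Call an isotropic vector *polyhedral* if its density is proportional to $e^{-\langle b,x\rangle}$ on a bounded convex polytope, for some vector $b$.

**Lemma 4.** *Suppose $\operatorname{mmse}(Z\mid Y)\ge a$ for every polyhedral $(Y,Z)\in\mathbb R^{k+1}\times\mathbb R^m$. Then $\mu_1(C)+\dots+\mu_m(C)\ge a$ for every log-concave posterior and every $C$ with $|C|=k\le n-m$.*

*Proof.* Let $Y_0$ be the centered and whitened version of $\theta_C$. Whiten the linear residual of $\theta_{\neg C}$ by $S_C^{-1/2}$, and let $Z$ be its coordinates along the eigenvectors for $\mu_1,\dots,\mu_m$. Then $(Y_0,Z)$ is isotropic, has a log-concave density $e^{-W}$, and $\operatorname{mmse}(Z\mid Y_0)=\sum_{i\le m}\mu_i$.

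Let $s=W(Y_0,Z)+E$, with $E$ an independent standard exponential. The joint density is $e^{-s}$ on the convex epigraph of $W$. Let $s'$ be the normalized residual of the affine regression of $s$ on $(Y_0,Z)$, and put $Y=(Y_0,s')$. Then $(Y,Z)$ is isotropic with a log-affine density on a convex set, and $\operatorname{mmse}(Z\mid Y_0)\ge\operatorname{mmse}(Z\mid Y)$.

Exhaust the interior of this set by increasing polytopes $P_l$, and let $(Y_l,Z_l)$ be conditioned on $P_l$. Then

$$\operatorname{mmse}(Z\mid Y)\ge\Pr(P_l)\operatorname{mmse}(Z_l\mid Y_l).$$

Whitening $Y_l$ and the linear residual of $Z_l$ produces a polyhedral vector. This map tends to the identity, so it changes the mmse by a factor tending to one. □

**Theorem 5.** *For every log-concave posterior and every $C\subsetneq[n]$ with $|C|=k$,*

$$\frac{Q[\neg C]^{-1}}{3(k+2)}\ \preceq\ \mathbb E\operatorname{cov}(\theta_{\neg C}\mid\theta_C)\ \preceq\ Q[\neg C]^{-1}.$$

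*In particular, (1) holds.*

*Proof.* Apply Lemma 4 with $m=1$. Given $Y$, the density of $Z$ is proportional to $e^{-\beta z}$ on an interval. Let $\kappa(Y)$ be the sum of its two endpoint values. Inequality (8) in the direction of $Z$ says that $\mathbb E\kappa\le\sqrt{k+2}$.

We claim that $\operatorname{var}(Z\mid Y)\ge1/(3\kappa^2)$. For $\beta=0$ this is an equality. Otherwise let $t$ be $|\beta|$ times half the length of the interval. Then

$$\kappa=|\beta|\coth t,\qquad\operatorname{var}(Z\mid Y)=\beta^{-2}\big(1-t^2/\sinh^2t\big).$$

Comparing Taylor coefficients gives $\sinh^2t\ge t^2+t^4/3$ and $t^2\cosh^2t\ge(1+t^2/3)\sinh^2t$. Thus

$$1-\frac{t^2}{\sinh^2t}\ge\frac{t^2}{3+t^2}\ge\frac{\tanh^2t}{3},$$

which proves the claim. Jensen's inequality now gives $\operatorname{mmse}(Z\mid Y)\ge1/(3(k+2))$. □

## 5 EXTENSION TO THE WHOLE SPECTRUM

Theorem 5 leaves open the possibility that many $\mu_j$ are of order $1/k$. To exclude it, we apply (8) to pairs of points that share the same observation, after a random tilt of their difference. The next lemma shows that the tilt cannot shrink the covariance much in the direction we test.

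Let $y$ have a compactly supported log-concave density $\omega$. Let $\xi=Hy\in\mathbb R^m$ with $H$ surjective, and assume that $\omega e^{|\xi|^2/2}$ is log-concave. Observe the process $r_t$, equal to $t\xi$ plus an independent standard Brownian motion. The posterior is

$$\omega_t\propto\omega\exp\big(\langle r_t,\xi\rangle-t|\xi|^2/2\big).$$

Write $a_t=\mathbb E_t\xi$ and $A_t=\operatorname{cov}_t(y)$. By (F1), $\operatorname{cov}_t(\xi)\preceq I$. The innovation $W_t=r_t-\int_0^ta_s\,ds$ is a Brownian motion, and the standard filtering equation is $d\omega_t=\omega_t\langle\xi-a_t,dW_t\rangle$.

**Lemma 6.** *In this setting, for every fixed matrix $M$,*

$$\mathbb E\big[(MW_1)^\top A_1^{-1}(MW_1)\big]\le e^{13}\operatorname{tr}(M^\top A_0^{-1}M).$$

*Proof.* Let bars denote centering under $\omega_t$, and put $T_i=\mathbb E_t[\bar\xi_i\,\bar y\bar y^\top]$. The filtering equation gives $dA=\sum_iT_i\,dW_i-AH^\top HA\,dt$. By Itô's formula,

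$$dA^{-1}=-\sum_iA^{-1}T_iA^{-1}dW_i+\Big(H^\top H+\sum_iA^{-1}T_iA^{-1}T_iA^{-1}\Big)dt.$$

Since $HAH^\top\preceq I$, we have $H^\top H\preceq A^{-1}$. For any vector $u$ and matrix $G$, (F3) also gives

$$\Big|\sum_iu^\top T_iGe_i\Big|=\big|\mathbb E_t[\langle u,\bar y\rangle\,\bar y^\top G\bar\xi]\big|\le\sqrt{8\,u^\top Au\,\operatorname{tr}(G^\top AG)}.\tag{10}$$

Taking $Ge_i=A^{-1}T_iu$ shows that $\sum_iT_iA^{-1}T_i\preceq8A$. So the drift of $A^{-1}$ is at most $9A^{-1}$.

Put $\alpha=\operatorname{tr}(M^\top A^{-1}M)$ and $\gamma=(MW)^\top A^{-1}(MW)$. The drift of $\alpha$ is at most $9\alpha$. The drift of $\gamma$ is at most $9\gamma+\alpha+2\sqrt{8\alpha\gamma}$. The last term bounds the cross-variation, by (10) with $u=A^{-1}MW$ and $G=A^{-1}M$.

Thus $e^{-13t}(\alpha+\gamma)$ is a nonnegative local supermartingale, and Fatou's lemma finishes the proof. □

**Theorem 7.** *There is a universal $c>0$ such that, for every log-concave posterior, every $C$ with $|C|=k$, and every $1\le j\le n-k$,*

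$$\mu_j(C)\ \ge\ c\,\frac{j}{j+k}.$$

*In particular, (2) holds.*

*Proof.* For $j\le3$, use Theorem 5. For $j\ge4$, note that $j\mu_j\ge\sum_{i\le j}\mu_i$. By Lemma 4 it suffices to prove

$$\operatorname{mmse}(Z\mid Y)\ge c\,m^2/d\tag{11}$$

for polyhedral $(Y,Z)\in\mathbb R^{d-m}\times\mathbb R^m$ with $m\ge4$. Let $p\propto e^{-\langle b,x\rangle}\mathbf 1_P$ be the density, and let $\mathcal Z\subset\mathbb R^d$ be the coordinate subspace of $Z$.

*Step 1: pairs with a common observation.* For $D\in\mathcal Z$, define

$$\rho(D)=\Pr_{x\sim p}(x+D\in P,\ x-D\in P).$$

This function is even, log-concave, Lipschitz and compactly supported, with $\rho(0)=1$. Choose a positive definite $B$ on $\mathcal Z$ maximizing

$$\log\int\rho(D)e^{-D^\top BD/2}\,dD+\tfrac14\log\det B .$$

A maximizer exists because this expression is at most a constant depending on $P$, minus $\frac14\sum_i|\log\lambda_i(B)|$.

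On the polytope $\tilde P=\{(x,D):x\pm D\in P\}$, let

$$\omega(x,D)\propto\exp\big(-\langle b,x\rangle-D^\top BD/2\big),\qquad\xi=B^{1/2}D .$$

Stationarity in $B$ gives $\operatorname{cov}_\omega(\xi)=I/2$. By symmetry in $D$, the vector $\xi$ is centered and uncorrelated with $x$.

*Step 2: the midpoint keeps most of its variance.* Given $D$, the law of $x$ is $p$ conditioned on a set of probability $\rho(D)$. Convexity of relative entropy, convexity of $-\log\rho$, and integration by parts give

$$\mathrm{KL}(\omega_x\|p)\le\mathbb E_\omega[-\log\rho]\le\mathbb E_\omega\langle D,-\nabla\log\rho\rangle=m-\mathbb E_\omega|\xi|^2=m/2 .$$

Put $c_0=(2\pi e^5L^2)^{-1}$. Let $\mathcal E$ be spanned by the eigenvectors of $\operatorname{cov}_\omega(x)$ with eigenvalue below $c_0$. By (F2) and (F5), the relative entropy of the marginals on $\mathcal E$ is at least $2\dim\mathcal E$. Hence $\dim\mathcal E\le m/4$.

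The subspace $\mathcal Z_1=\mathcal Z\cap\mathcal E^\perp\cap b^\perp$ therefore has dimension $\ell\ge m/2$. With $A_0=\operatorname{cov}_\omega(x,D)$,

$$(v,0)^\top A_0^{-1}(v,0)\le|v|^2/c_0\qquad(v\in\mathcal Z_1).\tag{12}$$

*Step 3: bounding $B$ on $\mathcal Z_1$.* Run the process of Lemma 6 with $y=(x,D)$. Each $\omega_t$ satisfies the assumptions of Theorem 3, in dimension $d+m\le2d$. Put $\zeta_t=r_t-(1+t)a_t$. For $v\in\mathcal Z$, the divergence theorem gives

$$\langle B^{1/2}v,\zeta_t\rangle=\int_{\partial\tilde P}\langle\nu,(0,v)\rangle\,\omega_t .$$

Every facet of $\tilde P$ is a constraint on $x+D$ or on $x-D$. Hence $|\langle\nu,(0,v)\rangle|=|\langle\nu,(v,0)\rangle|$, and (8) yields

$$\langle B^{1/2}v,\zeta_t\rangle^2\le2d\,(v,0)^\top A_t^{-1}(v,0)\qquad\text{for all }v\in\mathcal Z.\tag{13}$$

We have $\zeta_0=0$ and $d\zeta_t=(I-(1+t)\operatorname{cov}_t(\xi))\,dW_t$. Since $\mathbb E\operatorname{cov}_t(\xi)\preceq I/2$, the matrix

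$$G=\mathbb E[\zeta_1W_1^\top]=\int_0^1\big(I-(1+t)\,\mathbb E\operatorname{cov}_t(\xi)\big)dt$$

is symmetric and at least $I/4$.

Let $\Pi$ be the orthogonal projection onto $\mathcal Z_1$. Put $M=\Pi B^{1/2}G$ and take $v=MW_1$ in (13). By Lemma 6 and (12),

$$\|M\|_F^2=\mathbb E\langle B^{1/2}MW_1,\zeta_1\rangle\le\sqrt{2d\,e^{13}\|M\|_F^2/c_0}.$$

Let $B_1$ be the compression of $B$ to $\mathcal Z_1$. Then $\operatorname{tr}B_1\le16\|M\|_F^2\le Kd$, so

$$\det B_1\le(Kd/\ell)^\ell.\tag{14}$$

*Step 4: sections are large on average.* Let $f$ be the density of $\xi$ under $\omega$. By (F2), $f(0)\le(\sqrt2L)^m$. The integral of $f$ over $B^{1/2}\mathcal Z_1$ is the value at zero of an even log-concave marginal, and hence that marginal's maximum. By (F5) it is at least $(\pi e)^{-m/2}$.

Since $f(B^{1/2}D)/f(0)\le\rho(D)$ and $m\le2\ell$, (14) gives

$$\int_{\mathcal Z_1}\rho\ \ge\ (\sqrt{2\pi e}\,L)^{-m}(\det B_1)^{-1/2}\ \ge\ (c\,\ell/d)^{\ell/2}.$$

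Define $\sigma(x)=\operatorname{vol}_\ell(P\cap(x+\mathcal Z_1))^{1/\ell}$. Fubini's theorem gives $\int_{\mathcal Z_1}\rho\le\mathbb E_p\sigma^\ell$. Thus $\mathbb E_p\sigma^\ell\ge(c\,\ell/d)^{\ell/2}$.

*Step 5: from volume to risk.* Let $x'$ be the projection of $x$ onto $\mathcal Z_1^\perp$. By Brunn–Minkowski, $\sigma$ is a concave function of $x'$ on the projection of $P$. Since $b\perp\mathcal Z_1$, the density of $x'$ is proportional to $\sigma^\ell e^{-\langle b,x'\rangle}$.

The function $t\mapsto\int_{\{\sigma>t\}}e^{-\langle b,x'\rangle}dx'$ is log-concave by (F1). By (F4), so is the sequence $I_s=\frac1{s!}\int\sigma^se^{-\langle b,x'\rangle}dx'$. Therefore $I_{2\ell}/I_\ell\le(I_{\ell+1}/I_\ell)^\ell$, that is,

$$\mathbb E_p\sigma^\ell\le\frac{(2\ell)!}{\ell!\,(\ell+1)^\ell}(\mathbb E_p\sigma)^\ell\le(2\,\mathbb E_p\sigma)^\ell .$$

So $\mathbb E_p\sigma^2\ge c\,\ell/d$.

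Given $x'$, the point $x$ is uniform on a set of $\ell$-dimensional volume $\sigma^\ell$. By (F5), its conditional covariance has trace at least $\ell\sigma^2/(2\pi e)$. Since $Y$ is a function of $x'$, this proves (11).

Finally, the rearrangement inequality for traces gives $\operatorname{tr}M_C\ge\sum_j\mu_j(C)\lambda_j(S_C)$, which is (2). □

## 6 APPLICATIONS

### 6.1 GUARANTEES FOR SUBSET SELECTION

For a positive semidefinite matrix $A$, let $t_r(A)$ be the sum of all its eigenvalues except the $r$ largest. Guruswami & Sinop (2012, Theorem 1.1) give a deterministic polynomial-time algorithm that, for $r\le m$, selects $m$ indices whose Schur complement has trace at most

$$\frac{m+1}{m+1-r}\,t_r(A).\tag{15}$$

The case $r=0$ is trivial.

**Theorem 8.** *Let the posterior be log-concave with covariance $Q^{-1}$. Let $k\ge1$ and $j\ge0$ satisfy $k+j<n$, and put $\varrho=1+k/(j+1)$.*

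*(i). If $\hat C$ minimizes $\operatorname{tr}(Q[\neg C]^{-1})$ over $|C|\le k+j$, then*

$$R_*(\hat C)\le\operatorname{tr}(Q[\neg\hat C]^{-1})\le K\varrho\,\mathrm{OPT}_k .$$

*For $j=0$, the factor $K\varrho$ can be replaced by $3(k+2)$.*

*(ii). Given $Q$, a set of size $k+j$ achieving the factor $K\varrho^2$ can be found with polynomially many arithmetic operations.*

*Proof.* Let $C^*$ be optimal with $|C^*|=k$, and put $r=\lfloor j/2\rfloor$. By (2),

$$t_r(S_{C^*})\le K\varrho\,\mathrm{OPT}_k.$$

(i). Apply (15) to $S_{C^*}$ with $m=j$. This extends $C^*$ by $j$ indices to a set whose criterion is at most $2t_r(S_{C^*})$. The explicit factor for $j=0$ follows from (1).

(ii). The matrix $Q^{-1}$ equals $S_{C^*}$, padded with zeros, plus a positive semidefinite matrix of rank $k$. Hence $t_{k+r}(Q^{-1})\le t_r(S_{C^*})$. Apply (15) to $Q^{-1}$ with $m=k+j$ and rank $k+r$. Its prefactor is at most $2\varrho$. □

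**Remark** These guarantees are achieved by linear predictors, so no conditional sampling is needed. Replacing $Q$ by an estimate within a constant factor in the positive semidefinite order changes only the constants.

### 6.2 TIGHTNESS OF THE BOUNDS

**Example** Let $Y\in\mathbb R^s$ have independent standard Laplace coordinates, and let $Z=\|Y\|_1+E$ with $E$ an independent standard exponential. The joint density is proportional to $e^{-z}\mathbf 1\{z\ge\|y\|_1\}$, which is log-concave. Here

$$\operatorname{cov}(Y,Z)=0,\qquad\operatorname{var}(Z)=s+1,\qquad\operatorname{var}(Z\mid Y)=1.$$

Taking $j$ independent copies and observing all $k=js$ Laplace coordinates gives $\mu_j=j/(j+k)$. So Theorem 7 has the optimal order, and the factor $3(k+2)$ in (1) cannot be reduced below $k+1$.

**Proposition 9.** *Let $k\ge2(j+1)$. Consider any rule, possibly randomized, that selects at most $k+j$ coordinates using only the mean and covariance. For some log-concave posterior, its output $\hat C$ satisfies*

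$$\mathbb E\,R_*(\hat C)\ \ge\ \frac{k}{8(j+1)}\,\mathrm{OPT}_k .$$

*Proof.* Put $a=2(j+1)$ and $s=\lfloor k/a\rfloor$. Take $a$ independent copies of the example, and add independent Gaussians until $n=k+a$. Center all coordinates and rescale the non-$Z$ coordinates so that the covariance is $(s+1)I$. Observing the $k$ non-$Z$ coordinates shows that $\mathrm{OPT}_k\le a$.

Permute the coordinates uniformly at random, which does not change the input to the rule. The rule leaves at least $a/2$ coordinates unobserved, and each is a non-$Z$ coordinate with probability at least $1/2$. The sign of such a coordinate is independent of its magnitude and of all other coordinates, so it contributes $s+1$ to the risk. The average risk is thus at least $a(s+1)/4\ge k/4$, and some permutation attains this. □

For $k<2(j+1)$ the factor $\varrho$ is bounded, and a standard Gaussian with $n\to\infty$ gives a ratio tending to one. So Theorem 8(i) has the optimal order for all $k$ and $j$.

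**Remark** The Fisher information criterion has no such guarantee. Let the coordinates be independent and standard normal, except that $\theta_1$ is uniform on a long interval, smoothed by a very narrow Gaussian. Its variance and its Fisher information can both be made arbitrarily large. That criterion then omits $\theta_1$ at every budget below $n$, although $\mathrm{OPT}_1\le n-1$.

## 7 CONCLUSION

For non-adaptive selection under a log-concave posterior, the inverse covariance gives both an upper and a lower bound on the Bayesian optimal risk of every subset. With $j$ extra observations, the worst-case price of selecting from the mean and covariance alone is of order $1+k/(j+1)$. We have not determined whether the exact factor in (1) is $k+1$, or whether a polynomial-time algorithm can match Theorem 8(i). Adaptive selection and discrete graphical models are not covered.

## References

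Borell, C. Complements of Lyapunov's inequality. *Mathematische Annalen*, 205:323–331, 1973.

Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22:366–389, 1976.

Chen, Y. and Klartag, B. Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307, 2026.

Cordero-Erausquin, D. and Figalli, A. Regularity of monotone transport maps between unbounded domains. *Discrete and Continuous Dynamical Systems*, 39, 2019.

Cordero-Erausquin, D. and Klartag, B. Moment measures. *Journal of Functional Analysis*, 268:3834–3866, 2015.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.

Fathi, M. Stein kernels and moment maps. *Annals of Probability*, 47:2172–2185, 2019.

Guruswami, V. and Sinop, A. K. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

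Kannan, R., Lovász, L., and Simonovits, M. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 13:541–559, 1995.

Klartag, B. Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis*, Springer, 2014.

Klartag, B. and Lehec, J. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 35:1147–1168, 2025.

Krause, A. and Guestrin, C. Optimal value of information in graphical models. *Journal of Artificial Intelligence Research*, 35:557–591, 2009.

Letwin, B. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.

Lutwak, E., Yang, D., and Zhang, G. The Cramer–Rao inequality for star bodies. *Duke Mathematical Journal*, 112:59–81, 2002.

Mahalanabis, S. and Štefankovič, D. Subset selection for Gaussian Markov random fields. arXiv:1209.5991, 2012.

OpenAI. The logarithmic Brunn–Minkowski conjecture. Preprint, 2026. Cited from memory.

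Wang, D., Fisher III, J., and Liu, Q. Efficient observation selection in probabilistic graphical models using Bayesian lower bounds. In *UAI*, 2016.
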